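\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Hk}{\mathbb{H}^{\otimes\kappa}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\re}{\operatorname{Re}}

\title{A Short Proof of Universal Approximation by Equivariant\\
Message Passing with Features of Optimal Degree}
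\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the universal approximation theorem of Ming and Wang for the bilinear-readout equivariant message-passing network (BREMP).
When at most $\kappa$ neighbors of any atom share a distance from it, their $T$-layer networks use filters of degree $\kappa$ and features of degree $T(\kappa-1)+1$.
Our proof needs only degree $\kappa$ for both.
Messages are multiplied in the $\kappa$th tensor power of the quaternions, where one explicit product detects both the positions of the neighbors and the features they carry.
The Stone--Weierstrass theorem and a readout by repeated squaring finish the argument.
The feature degree therefore need not grow with depth, which answers a question of Ming and Wang.
An example shows that it cannot be lowered below $\kappa$ at any depth.
\end{abstract}

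\section{Introduction}
\label{sec:intro}

A machine-learned interatomic potential predicts the energy of each atom from the atoms within a fixed physical range.
Equivariant architectures such as tensor field networks~\cite{tfn}, NequIP~\cite{nequip}, and MACE~\cite{mace} do this by exchanging spherical tensors between nearby atoms.
A single layer usually sees less than the physical range, and its cost rises quickly with the degree of the tensors.
It is thus natural to ask which degrees allow several short-range layers to approximate every atomic energy.

When all atoms interact directly and the degrees are unrestricted, universality is known for tensor field networks~\cite{dymmaron} and for polynomial descriptors of one environment~\cite{ace,maennel}.
A complete message-passing architecture for point clouds is proposed in~\cite{dymcomplete}.
For sparse graphs, Joshi et al.~\cite{joshi} study networks whose aggregation is assumed to be injective, and Sverdlov and Dym~\cite{sverdlov} separate generic connected graphs by vector features.

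Ming and Wang~\cite[Theorem~5.3]{mw} prove universality on cutoff graphs with explicit degrees, for a reference architecture they call the BREMP.
Their proof, the only one we know, reconstructs the environment from the features.
Two Vandermonde systems, Newton's identities, and a generic projection recover the neighbor positions.
A further interpolation recovers the neighbor features and raises the feature degree by $\kappa-1$ per layer, where $\kappa$ bounds the number of equidistant neighbors.
The target is then factored through the features by a quotient argument and the Tietze theorem, and the readout is assembled from Clebsch--Gordan coupling trees.

We consider two questions.
Can these steps be replaced by a simpler mechanism?
Is the growth of the feature degree necessary, as asked in~\cite[\S7]{mw}?
One construction settles both.
In words, Theorem~\ref{thm:uat} says the following.

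\smallskip
\noindent\textbf{Main result.}
\emph{Suppose that $T$ hops cover the physical range and that, inside the layer cutoff, at most $\kappa$ neighbors of any atom are equidistant from it.
Then $T$-layer BREMPs whose filters and message features both have degree at most $\kappa$ approximate every atomic energy uniformly on compact sets.}
\smallskip

Since $\kappa\le T(\kappa-1)+1$, this contains the theorem of Ming and Wang.
The proof rests on one observation.
For unit vectors $b$ and $u$, the quaternion $1+bu$ is zero if $u=b$, and otherwise it is invertible with positive real part.
A tensor product of $\kappa$ such factors deletes any $\kappa$ chosen directions from a neighbor sum.
Positivity then identifies the positions of the neighbors, and invertibility identifies their features.
All products stay in one algebra, so the degree never grows.
The Stone--Weierstrass theorem is applied directly to the environments, which removes the factorization step, and repeated squaring replaces the coupling trees.

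Several ingredients are borrowed.
From~\cite{mw} we keep the setting, the induction on hops, the treatment of one shell at a time, and the storage of each message in fresh channels, but we use none of its results.
Applying Stone--Weierstrass to an algebra of graph features follows~\cite{keriven,maehara}.
Averaging a linear functional of tensor powers over rotations follows~\cite{dymmaron}.
Identifying a positive measure by a nonnegative polynomial that vanishes on its support is classical; see~\cite{decastro}.
Sums of products of bond functions along walks occur in the graph atomic cluster expansion~\cite{grace}, and Clifford and matrix products serve as equivariant operations in~\cite{ruhe,maennel}.
To our knowledge, the use of the product \eqref{eq:Q} to make aggregation injective at a fixed degree is new.

We recall the definitions in \S\ref{sec:setting}.
The proof consists of the separation result in \S\ref{sec:separation}, the readout in \S\ref{sec:readout}, and their combination in \S\ref{sec:uat}, where we also show that the feature degree is optimal.
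Remaining questions are collected in \S\ref{sec:discussion}.

\section{Setting and network architecture}
\label{sec:setting}

The definitions are those of~\cite[\S2]{mw}, with atoms labeled by their positions.

\subsection{Environments and target functions}

Fix a layer cutoff $r_c$ and a physical range $R_c$ with $0<r_c\le R_c$, and write $B_r$ for the open ball of radius $r$ about the origin.
A \emph{configuration} is a finite set $X\subset\RR^3$ in which each atom $x$ has a type $z_x\in\{1,\ldots,Z\}$.
No ball of radius $R_c$ may contain more than $M$ atoms, for a fixed $M$.
Equalities and unions of configurations always respect types.
The \emph{neighbors} of $x$ form the set $\calN(x)=\{y\in X:0<|y-x|<r_c\}$.
The configuration is \emph{$\kappa$-generic} if every \emph{shell} $\{y\in\calN(x):|y-x|=\rho\}$ of every atom has at most $\kappa$ elements.

An \emph{environment} is a configuration with an atom at the origin, called its center.
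The \emph{$t$-hop environment} $\calD^{[t]}_x$ consists of the atoms reached from $x$ in at most $t$ steps between neighbors, translated by $-x$.
Thus $\calD^{[0]}_x$ records only $z_x$, and
\begin{equation}\label{eq:hops}
  \calD^{[t]}_x=\calD^{[0]}_x\cup\bigcup_{y\in\calN(x)}\bigl((y-x)+\calD^{[t-1]}_y\bigr),\qquad t\ge1 .
\end{equation}
Let $\calE^{[T]}_\kappa$ be the set of $T$-hop environments that occur in $\kappa$-generic configurations.
Each of them is itself $\kappa$-generic and is the $T$-hop environment of its own center.

Environments with the same center type and the same number of atoms of each type form a \emph{stratum}.
The distance between two of them is the largest displacement of an atom, minimized over the bijections that preserve types and the center.
The strata are joined in the disjoint union topology.
In~\cite{mw} the atoms of an environment are also ordered.
Forgetting the order is continuous, so it preserves compactness, and neither targets nor networks depend on the order.
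Our statements therefore imply their ordered versions.

\begin{definition}[Targets]
\label{def:target}
The class $\calF^0_{R_c}$ consists of the $O(3)$-invariant real functions $\varepsilon$ of environments contained in $B_{R_c}$ with the following continuity property.
If environments $\calD_q\subset B_{R_c}$ converge to an environment $\calD$, which may have atoms on the boundary of the ball, then $\varepsilon(\calD_q)\to\varepsilon(\calD\cap B_{R_c})$.
\end{definition}

The energy of an atom $x$ is the value of $\varepsilon$ on $(X-x)\cap B_{R_c}$.
A class $A$ of $T$-hop environments satisfies the \emph{coverage condition} if $(X-x)\cap B_{R_c}\subseteq\calD^{[T]}_x$ for its members.
The energy attached to $\calD\in A$ is then $\varepsilon(\calD\cap B_{R_c})$.

\begin{definition}[Universality]
A family $\{\varepsilon_\theta\}$ of continuous functions of $T$-hop environments is \emph{universal} for $\calF^0_{R_c}$ on such a class $A$ if, whenever $\varepsilon\in\calF^0_{R_c}$, $K\subseteq A$ is compact, and $\delta>0$, some $\theta$ satisfies
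$\sup_{\calD\in K}|\varepsilon_\theta(\calD)-\varepsilon(\calD\cap B_{R_c})|<\delta$.
\end{definition}

\subsection{Equivariant features and the BREMP}

Let $V_l$ be the real irreducible representation of $SO(3)$ of degree $l$, and let $Y^{(l)}:\Sph\to V_l$ be the vector of real spherical harmonics.
We write $R\cdot v$ for the action of a rotation in any representation, and $\hat v=v/|v|$ for $v\in\RR^3\setminus\{0\}$.
Two textbook facts are needed~\cite{varshalovich}.
\begin{enumerate}
\item[(R1)] Every finite-dimensional continuous real representation is a direct sum of copies of the $V_l$, and $V_{l_1}\otimes V_{l_2}\cong\bigoplus_{l=|l_1-l_2|}^{l_1+l_2}V_l$.
The equivariant bilinear maps $V_{l_1}\times V_{l_2}\to V_l$ are the real multiples of the Clebsch--Gordan projection $(u\otimes v)^{(l)}$, which we take to be zero outside this range of $l$.
\item[(R2)] The maps $Y^{(l)}$ are equivariant.
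Their components with $l\le\kappa$ form a basis of the restrictions to $\Sph$ of the polynomials of degree at most $\kappa$.
\end{enumerate}

A \emph{feature space} of maximal degree $l_{\max}$ is $\calV=\bigoplus_{l\le l_{\max}}V_l\otimes\RR^C$.
The part of $h\in\calV$ in degree $l$ and channel $c$ is $h^{(l)}_c\in V_l$.
A \emph{convolution} acts on a family $(h_x)_{x\in X}$ of features by
\begin{equation}\label{eq:conv}
  \mathrm{Conv}(h)^{(l_o)}_{x,c_o}
  =\sum_{y\in\calN(x)}\ \sum_{l_f,l_i,c_i}
   \bigl(\chi\,p^{(l_o,l_f,l_i)}_{c_oc_i}\bigr)(|y-x|)\,
   \Bigl(Y^{(l_f)}(\widehat{y-x})\otimes h^{(l_i)}_{y,c_i}\Bigr)^{(l_o)} .
\end{equation}
Here $l_f$ is the \emph{filter degree}, and the \emph{profiles} $p$ are freely chosen continuous functions on $[0,r_c]$.
The \emph{envelope} $\chi$ is a fixed continuous function that is positive on $[0,r_c)$ and zero on $[r_c,\infty)$.

A \emph{bilinear block} on a feature space $\calH$ is a map $\calB(\xi)=L_3\xi+L_4\beta(L_1\xi,L_2\xi)$.
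The $L_i$ are equivariant affine maps of $\calH$, and each $\beta(u,v)^{(l)}_c$ is a freely chosen linear combination of the couplings $(u^{(l_1)}_{c_1}\otimes v^{(l_2)}_{c_2})^{(l)}$.
By (R1), $\beta$ can be any equivariant bilinear map $\calH\times\calH\to\calH$.
A \emph{bilinear network} (BN) with scalar output is a composition $\pi\circ\calB_n\circ\cdots\circ\calB_1\circ\iota$, where $n\ge1$ and the maps $\iota:\calV\to\calH$ and $\pi:\calH\to V_0=\RR$ are equivariant and affine.
The hidden space $\calH$ and the number $n$ are unrestricted.

\begin{definition}[BREMP]
A $T$-layer BREMP with feature space $\calV$ starts from degree-$0$ features $h^{[0]}_x=\mathrm{Embed}(z_x)$ and computes
\begin{equation}\label{eq:layer}
  h^{[t]}_x=h^{[t-1]}_x+L^{[t]}\,\mathrm{Conv}^{[t]}(h^{[t-1]})_x,\qquad t=1,\ldots,T,
\end{equation}
with equivariant affine maps $L^{[t]}$.
It assigns the energy $\mathrm{BN}(h^{[T]}_x)$ to the atom $x$.
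\end{definition}

Induction on $t$ shows that $h^{[t]}_x$ is an equivariant function of $\calD^{[t]}_x$.
We write $h^{[T]}_x=\Phi(\calD^{[T]}_x)$ and $\varepsilon_\theta=\mathrm{BN}\circ\Phi$, and call $\Phi$ the \emph{representation}.
It is continuous.
To see this, run the network on the environment itself and extend the sum in \eqref{eq:conv} to all $y\ne x$, with $\chi p=0$ beyond $r_c$.
Every term is then continuous in the positions and the input features.

\section{Separation by the equivariant representation}
\label{sec:separation}

Fix an integer $\kappa\ge1$.
We first construct a function that deletes chosen directions from a shell.
We then use it to show that iterated neighbor sums distinguish environments, and check that a BREMP computes these sums.

\subsection{One shell}

Write the quaternions as $\HH=\RR\oplus\RR^3$, so that two vectors multiply by $uv=-u\cdot v+u\times v$.
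Rotations act on the vector part and preserve this product.
Let $\Hk$ be the $\kappa$th tensor power of $\HH$ over $\RR$, with the factorwise product
\[
  (a_1\otimes\cdots\otimes a_\kappa)(a_1'\otimes\cdots\otimes a_\kappa')=a_1a_1'\otimes\cdots\otimes a_\kappa a_\kappa' .
\]
This product is associative and equivariant.
As a representation, $\Hk\cong(V_0\oplus V_1)^{\otimes\kappa}$ contains only degrees at most $\kappa$, by (R1).
Define the linear functional $\re$ on $\Hk$ by $\re(a_1\otimes\cdots\otimes a_\kappa)=\prod_i\re a_i$.
For $u\in\Sph$ and $I\subseteq\{1,\ldots,\kappa\}$, let $u^I\in\Hk$ be the tensor with $u$ in the slots $i\in I$ and $1$ in the others.

\begin{lemma}
\label{lem:Q}
For every set $\Lambda\subset\Sph$ of at most $\kappa$ points there is a function $Q_\Lambda(u)=\sum_Ic_Iu^I$, with constants $c_I\in\Hk$, that vanishes on $\Lambda$ and satisfies
\[
  Q_\Lambda(u)\text{ is invertible}\quad\text{and}\quad\re Q_\Lambda(u)>0\qquad\text{for all }u\in\Sph\setminus\Lambda .
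\]
\end{lemma}

\begin{proof}
For $\Lambda=\{b_1,\ldots,b_n\}$ with $0\le n\le\kappa$, set
\begin{equation}\label{eq:Q}
  Q_\Lambda(u)=(1+b_1u)\otimes\cdots\otimes(1+b_nu)\otimes1\otimes\cdots\otimes1 .
\end{equation}
Expanding the factors gives the required form.
The quaternion $1+b_iu=(1-b_i\cdot u)+b_i\times u$ is zero if $u=b_i$.
Otherwise it has positive real part, so it is nonzero and hence invertible.
A tensor product of invertible quaternions is inverted factor by factor.
\end{proof}

\subsection{Multiple layers}

\begin{definition}[Walk sums]
A \emph{filter} is a function $f(v)=\chi(|v|)\,p(|v|)\,\hat v^I$ on $\RR^3\setminus\{0\}$, where $p$ is a real polynomial and $I\subseteq\{1,\ldots,\kappa\}$.
A \emph{walk sum} $w$ is an expression that gives a value $w_x\in\Hk$ at every atom of every configuration.
The walk sums of length $0$ are the type indicators $e^z$, with $e^z_x=1$ if $z_x=z$ and $e^z_x=0$ otherwise.
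Those of length $t\ge1$ are the expressions
\[
  (f*w)_x=\sum_{y\in\calN(x)}f(y-x)\,w_y ,
\]
where $f$ is a filter and $w$ has length $t-1$.
\end{definition}

\begin{proposition}[Separation]
\label{prop:separation}
Let $x$ and $x'$ be atoms of $\kappa$-generic configurations $X$ and $X'$, and let $t\ge0$.
If every walk sum of length at most $t$ has the same value at $x$ and $x'$, then $x$ and $x'$ have the same $t$-hop environment.
\end{proposition}

\begin{proof}
Translate so that $x=x'=0$, and mark quantities computed in $X'$ by a prime.
The indicators $e^z$ show that the two centers have the same type, which settles $t=0$.
Let $t\ge1$ and assume the statement for $t-1$.

Fix $0<\rho<r_c$.
The sets $S=\{u\in\Sph:\rho u\in X\}$ and $S'=\{u\in\Sph:\rho u\in X'\}$ have at most $\kappa$ points each.
Choose a polynomial $p$ with $\chi(\rho)p(\rho)=1$ that vanishes at all other distances from the origin to its neighbors in $X$ and $X'$.
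For a walk sum $w$ of length at most $t-1$, the hypothesis on $f*w$ reads
$\sum_{u\in S}u^Iw_{\rho u}=\sum_{u\in S'}u^Iw'_{\rho u}$ for every $I$.
Multiply on the left by the constants $c_I$ of Lemma~\ref{lem:Q} and sum over $I$.
This gives
\begin{equation}\label{eq:test}
  \sum_{u\in S}Q_\Lambda(u)\,w_{\rho u}=\sum_{u\in S'}Q_\Lambda(u)\,w'_{\rho u}
  \qquad\text{whenever }|\Lambda|\le\kappa .
\end{equation}

First, let $S_z\subseteq S$ and $S_z'\subseteq S'$ be the directions of the atoms of type $z$, and take $w=e^z$ and $\Lambda=S_z'$.
The right side of \eqref{eq:test} vanishes, so $\sum_{u\in S_z}\re Q_\Lambda(u)=0$.
Positivity forces $S_z\subseteq S_z'$, and symmetry gives $S_z=S_z'$.
This holds for every $z$, so $S=S'$.

Second, fix $u\in S$ and take $\Lambda=S\setminus\{u\}$.
Then \eqref{eq:test} becomes $Q_\Lambda(u)w_{\rho u}=Q_\Lambda(u)w'_{\rho u}$, and invertibility gives $w_{\rho u}=w'_{\rho u}$.

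Since $\rho$ was arbitrary, the two centers have the same neighbors, and all walk sums of length at most $t-1$ agree at each neighbor.
The induction hypothesis and \eqref{eq:hops} finish the proof.
\end{proof}

\begin{lemma}
\label{lem:realize}
Let $W$ be a finite set of walk sums of length at most $T$.
There is a $T$-layer BREMP with $l_{\max}=\kappa$ and filter degrees at most $\kappa$ in which each $w_x$, $w\in W$, is a fixed linear function of $h^{[T]}_x$.
\end{lemma}

\begin{proof}
We first check that $w\mapsto f*w$ is a convolution.
The coordinates of $u^I$ are polynomials in $u$ of degree at most $\kappa$.
By (R2), $u^I=\sum_{l\le\kappa}F_lY^{(l)}(u)$ for unique linear maps $F_l:V_l\to\Hk$.
Since $u\mapsto u^I$ is equivariant, uniqueness makes each $F_l$ equivariant.
The map $(v,a)\mapsto(F_lv)a$ from $V_l\times\Hk$ to $\Hk$ is therefore equivariant and bilinear.
Once $\Hk$ is split into irreducibles, (R1) writes it as a combination of Clebsch--Gordan couplings.
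Hence $f*w$ has the form \eqref{eq:conv} with $l_i,l_f,l_o\le\kappa$ and with multiples of $p$ as profiles.

Enlarge $W$ so that it contains $w$ whenever it contains $f*w$.
Take a feature space of maximal degree $\kappa$ wide enough to hold a separate copy of $\Hk$ for each member of $W$.
The embedding writes the invariant elements $e^z_x$ into their copies and leaves everything else zero.
Layer $t$ has $L^{[t]}=\mathrm{Id}$.
For each $f*w\in W$ of length $t$, its convolution reads the copy of $w$ and writes into the copy of $f*w$, which is still zero.
The residual term in \eqref{eq:layer} keeps all earlier values.
\end{proof}

\section{The bilinear readout}
\label{sec:readout}

The readout only has to square its input repeatedly and apply one linear functional.
Let $dR$ be the normalized Haar measure on $SO(3)$.

\begin{proposition}[Averaged polynomials]
\label{prop:readout}
For every real polynomial $P$ on a feature space $\calV$, some BN computes $\bar P(h)=\int P(R\cdot h)\,dR$ exactly.
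\end{proposition}

\begin{proof}
Choose $n\ge1$ with $2^n\ge\deg P$, and define the equivariant maps
\[
  \xi_0(h)=(1,h)\in U_0=V_0\oplus\calV,\qquad
  \xi_s(h)=\xi_{s-1}(h)\otimes\xi_{s-1}(h)\in U_s=U_{s-1}\otimes U_{s-1}.
\]
Every monomial of degree at most $2^n$ is a coordinate of $\xi_n(h)$, so $P=\ell\circ\xi_n$ for a linear functional $\ell$ on $U_n$.
Hence $\bar P=\bar\ell\circ\xi_n$, where $\bar\ell(\xi)=\int\ell(R\cdot\xi)\,dR$ is linear and invariant.

By (R1), adding unused channels makes $U_0\oplus\cdots\oplus U_n$ a feature space $\calH$.
Take $\iota=\xi_0$.
In block $s$, take $L_1=L_2=L_4=\mathrm{Id}$ and $L_3=0$, and let $\beta(u,v)\in U_s$ be the tensor product of the $U_{s-1}$-components of $u$ and $v$.
This block sends $\xi_{s-1}(h)$ to $\xi_s(h)$.
Finally, let $\pi$ apply $\bar\ell$ to the $U_n$-component.
\end{proof}

\section{Universal approximation by the BREMP}
\label{sec:uat}

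We use the Stone--Weierstrass theorem in its usual form~\cite[Theorem~7.32]{rudin}.
An algebra of continuous real functions on a compact metrizable space is uniformly dense among all such functions if it contains the constants and separates points.

\begin{theorem}[Universal approximation with degree $\kappa$]
\label{thm:uat}
Let $\kappa,T\ge1$ be integers and let $0<r_c\le R_c$.
Suppose that $A\subseteq\calE^{[T]}_\kappa$ is rotation invariant and satisfies the coverage condition.
Then the $T$-layer BREMPs with cutoff $r_c$, filter degrees at most $\kappa$, and maximal feature degree $\kappa$, with free widths, profiles, and BN readouts, are universal for $\calF^0_{R_c}$ on $A$.
In particular, so is the larger family with maximal feature degree at most $T(\kappa-1)+1$.
\end{theorem}

\begin{proof}
Take a target $\varepsilon$, a compact set $K\subseteq A$, and $\delta>0$.
After replacing $K$ by the compact set $SO(3)\cdot K\subseteq A$, we may assume that $K$ is rotation invariant.

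The function $g(\calD)=\varepsilon(\calD\cap B_{R_c})$ is rotation invariant.
To check its continuity, let $\calD_q\to\calD$ and match the atoms of $\calD_q$ with their limits in $\calD$.
Split the sequence into finitely many parts according to which atoms lie in $B_{R_c}$.
Along each infinite part, $\calD_q\cap B_{R_c}$ converges to a subset of $\calD$ that contains $\calD\cap B_{R_c}$.
Definition~\ref{def:target} then gives $g(\calD_q)\to g(\calD)$.

Evaluate the walk sums of length at most $T$ at the center of $\calD\in K$.
Their real coordinates are continuous functions on $K$ by Lemma~\ref{lem:realize} and the continuity of representations.
They separate the points of $K$ by Proposition~\ref{prop:separation}.
By Stone--Weierstrass, a polynomial in finitely many of them approximates $g$ within $\delta/2$.
Lemma~\ref{lem:realize} writes this approximant as $P\circ\Phi$, where $P$ is a polynomial and $\Phi$ is a $T$-layer representation with the stated degrees.
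Use the BN that computes $\bar P$ as the readout, which Proposition~\ref{prop:readout} allows.
Since $\Phi$ is equivariant and $g$ is invariant, every $\calD\in K$ satisfies
\[
  \bigl|\bar P(\Phi(\calD))-g(\calD)\bigr|
  =\Bigl|\int\bigl[P(\Phi(R\cdot\calD))-g(R\cdot\calD)\bigr]\,dR\Bigr|\le\frac\delta2 .
\]
The last assertion follows from $T(\kappa-1)+1-\kappa=(T-1)(\kappa-1)\ge0$.
\end{proof}

This completes the proof of the main result.
The remark and proposition below are supplements to it.

\begin{remark}[One representation for all targets]
The polynomial $p$ in the proof of Proposition~\ref{prop:separation} needs fewer than $2M$ roots.
Since $f*w$ is linear in $p$, that proof still works if the profiles are restricted to $1,r,\ldots,r^{2M-1}$.
Only finitely many walk sums of length at most $T$ remain, so Lemma~\ref{lem:realize} gives a single equivariant $\Phi$ that is injective on $\calE^{[T]}_\kappa$.
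This recovers the completeness statement~\cite[Proposition~3.6]{mw} with feature degree $\kappa$.
Only the readout has to depend on $\varepsilon$, $K$, and $\delta$.
\end{remark}

Rotational symmetry is a known obstruction for features of low degree~\cite{joshi,cen}, and coaxial rings are used against truncated descriptors in~\cite{domina}.
The same idea gives a lower bound that matches Theorem~\ref{thm:uat} at every depth.

\begin{proposition}[Optimality of the feature degree]
\label{prop:sharp}
Let $M\ge2\kappa+1$.
There are two $\kappa$-generic environments in $B_{r_c}$ that some target in $\calF^0_{R_c}$ distinguishes, but no BREMP with $l_{\max}<\kappa$ does, whatever its depth and filter degrees.
\end{proposition}

\begin{proof}
Let $R_\alpha$ be the rotation through $\alpha$ about the third axis.
Let $\Pi^+$ and $\Pi^-$ be the orbits of $r_c(0.1,0,0.6)$ and $r_c(0.1,0,-0.7)$ under $R_{2\pi/\kappa}$.
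Set $\calD_\alpha=\{0\}\cup R_\alpha\Pi^+\cup\Pi^-$, with all atoms of one type.
No atom of one ring is a neighbor of an atom of the other.
The center has two shells of size $\kappa$, and every other atom has $\kappa$ neighbors in total, so $\calD_\alpha$ is $\kappa$-generic.

The eigenvalues of $R_\alpha$ on $V_l$ are $e^{im\alpha}$ with $|m|\le l$.
Thus a feature of degree below $\kappa$ that is fixed by $R_{2\pi/\kappa}$ is fixed by every $R_\alpha$.
By symmetry this applies, in each layer, to the feature of the center and to the total message it receives from either ring.
We claim that passing from $\calD_0$ to $\calD_\alpha$ rotates the features of the upper ring by $R_\alpha$ and changes no other feature.
The embedding has this property, so suppose it holds before some layer.
The lower ring receives unchanged inputs.
The inputs of the upper ring, including the fixed feature of the center, are rotated by $R_\alpha$.
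The message from the upper ring to the center is rotated by $R_\alpha$ and is therefore unchanged.
The claim follows by induction, so $\Phi(\calD_\alpha)=\Phi(\calD_0)$.

Let $d$ be the least distance between the two rings in $\calD_{\pi/\kappa}$.
It exceeds the corresponding distance $1.3\,r_c$ in $\calD_0$.
The target
\[
  \varepsilon(\calD)=\sum_{x,y\in\calD}(R_c-|x|)(R_c-|y|)\max(0,\,d-|x-y|)
\]
is therefore larger on $\calD_0$ than on $\calD_{\pi/\kappa}$, because only the terms that join the two rings differ.
\end{proof}

\section{Discussion and perspective}
\label{sec:discussion}

The universality of the BREMP follows from the single identity \eqref{eq:test}, used once for positions and once for features.
The argument also explains why depth costs no angular resolution.
A scalar function that selects one neighbor is not equivariant, and carrying it through a layer in a tensor product raises the degree.
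In \eqref{eq:Q} the selection is instead a multiplication inside the space that already holds the features.
By Theorem~\ref{thm:uat} and Proposition~\ref{prop:sharp}, the least feature degree that suffices for all admissible classes is exactly $\kappa$, for every $T$, provided $M\ge2\kappa+1$.

As in~\cite{mw}, the degree bound concerns the message-passing layers, and the hidden degree of the readout depends on the target and the accuracy.
We have made no attempt to economize on width, and each copy of $\Hk$ has dimension $4^\kappa$.
The transfer to the DPA4 architecture in~\cite[\S6]{mw} is a separate simulation argument, which we have not revisited.

For $T=1$ the filter degree of a nonzero message equals its output degree, so Proposition~\ref{prop:sharp} also shows that filters of degree $\kappa$ are necessary.
We do not know whether smaller filter degrees suffice when $T\ge2$ and larger feature degrees are allowed.
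Approximation rates and the approximation of forces are not addressed by this argument.

\begin{thebibliography}{99}

\bibitem{mace}
{\sc I.~Batatia, D.~P. Kov\'acs, G.~N.~C. Simm, C.~Ortner, and G.~Cs\'anyi},
{\em MACE: Higher order equivariant message passing neural networks for fast and accurate force fields}, in Proc. NeurIPS, 2022.

\bibitem{nequip}
{\sc S.~Batzner et al.},
{\em E(3)-equivariant graph neural networks for data-efficient and accurate interatomic potentials}, Nat. Commun., 13 (2022), 2453.

\bibitem{grace}
{\sc A.~Bochkarev, Y.~Lysogorskiy, and R.~Drautz},
{\em Graph atomic cluster expansion for semilocal interactions beyond equivariant message passing}, arXiv:2311.16326, 2023.

\bibitem{cen}
{\sc J.~Cen, A.~Li, N.~Lin, Y.~Ren, Z.~Wang, and W.~Huang},
{\em Are high-degree representations really unnecessary in equivariant graph neural networks?}, in Proc. NeurIPS, 2024.

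\bibitem{decastro}
{\sc Y.~de~Castro and F.~Gamboa},
{\em Exact reconstruction using Beurling minimal extrapolation}, arXiv:1103.4951, 2011.

\bibitem{domina}
{\sc M.~Domina and M.~Ceriotti},
{\em Using large language models to probe the limits of atom-centered structural descriptors}, arXiv:2607.26984, 2026.

\bibitem{ace}
{\sc G.~Dusson, M.~Bachmayr, G.~Cs\'anyi, R.~Drautz, S.~Etter, C.~van~der Oord, and C.~Ortner},
{\em Atomic cluster expansion: Completeness, efficiency and stability}, J. Comput. Phys., 454 (2022), 110946.

\bibitem{dymcomplete}
{\sc N.~Dym, T.~Amir, G.~C. Dang, and C.~Morris},
{\em A complete geometric message-passing architecture for point clouds}, arXiv:2611.26384, 2026.

\bibitem{dymmaron}
{\sc N.~Dym and H.~Maron},
{\em On the universality of rotation equivariant point cloud networks}, in Proc. ICLR, 2021. arXiv:2010.02449.

\bibitem{joshi}
{\sc C.~K. Joshi, C.~Bodnar, S.~V. Mathis, T.~Cohen, and P.~Li\`o},
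{\em On the expressive power of geometric graph neural networks}, in Proc. ICML, 2023, pp.~15330--15355.

\bibitem{keriven}
{\sc N.~Keriven and G.~Peyr\'e},
{\em Universal invariant and equivariant graph neural networks}, in Proc. NeurIPS, 2019. arXiv:1905.04943.

\bibitem{maehara}
{\sc T.~Maehara and H.~NT},
{\em A simple proof of the universality of invariant/equivariant graph neural networks}, arXiv:1910.03802, 2019.

\bibitem{maennel}
{\sc H.~Maennel, O.~T. Unke, and K.-R. M\"uller},
{\em Complete and efficient covariants for 3D point configurations with application to learning molecular quantum properties}, arXiv:2409.02730, 2024.

\bibitem{mw}
{\sc P.~Ming and H.~Wang},
{\em Universal approximation by equivariant message-passing graph neural networks with a bilinear readout}, arXiv preprint, November 2026.

\bibitem{rudin}
{\sc W.~Rudin},
{\em Principles of Mathematical Analysis}, 3rd ed., McGraw-Hill, New York, 1976.

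\bibitem{ruhe}
{\sc D.~Ruhe, J.~Brandstetter, and P.~Forr\'e},
{\em Clifford group equivariant neural networks}, in Proc. NeurIPS, 2023. arXiv:2305.11141.

\bibitem{sverdlov}
{\sc Y.~Sverdlov and N.~Dym},
{\em On the expressive power of sparse geometric MPNNs}, in Proc. ICLR, 2025. arXiv:2407.02025.

\bibitem{tfn}
{\sc N.~Thomas, T.~Smidt, S.~Kearnes, L.~Yang, L.~Li, K.~Kohlhoff, and P.~Riley},
{\em Tensor field networks: Rotation- and translation-equivariant neural networks for 3D point clouds}, arXiv:1802.08219, 2018.

\bibitem{varshalovich}
{\sc D.~A. Varshalovich, A.~N. Moskalev, and V.~K. Khersonskii},
{\em Quantum Theory of Angular Momentum}, World Scientific, Singapore, 1988.

\end{thebibliography}

\end{document}
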